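\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Leq}{L^{\mathrm{eq}}}

\begin{document}

\title{Removing the variance error of the\\ $G$-invariant graph Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $G$-invariant graph Laplacian ($G$-GL) is built from the orbits of $N$ random points of a $d$-dimensional manifold under a compact matrix Lie group $G$. For an almost everywhere free action and bandwidth $\epsilon$, it is known to approximate the Laplace--Beltrami operator with bias $O(\epsilon)$ and variance error $O(N^{-1/2}\epsilon^{-1/2-q/4})$, where $q=d-\dim G$. This gives the rate $N^{-2/(q+6)}$. We show that the variance error disappears when each orbit is given one non-negative weight, computed from the affinity matrix by a convex quadratic program. The error is then $O(\epsilon)$ for bandwidths down to $(\log N/N)^{2/q}\log N$. The result holds for every action, with $q$ the codimension of the orbit, and for every sampling density that is bounded below. Up to logarithms, the resulting rate $N^{-2/q}$ is optimal among all estimators on $C^4$ functions, whereas a central limit theorem shows that the earlier variance error is exact for equal weights. We also obtain the optimal exponents for smoother functions, and convergence of eigenvalues and eigenfunctions with error $O(\epsilon)$.
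\end{abstract}

\section{Introduction}

Many methods of data analysis treat the data $X=\{x_1,\dots,x_N\}$ as a sample from a $d$-dimensional manifold $\M\subset\mathbb{C}^n$, and study $\M$ through a graph on $X$ with the Gaussian edge weights
\begin{equation}
K(x,y)=e^{-\norm{x-y}^2/\epsilon}.
\end{equation}
For uniform samples, the random-walk Laplacian of this graph, multiplied by $4/\epsilon$, approximates the Laplace--Beltrami operator $\Delta_\M$ with a pointwise error $O(\epsilon)+O(N^{-1/2}\epsilon^{-1/2-d/4})$ \cite{CL,Singer}.

Suppose that $\M$ is invariant under a known compact group $G$ of unitary matrices, of dimension $d_G$. Each sample then reveals a whole orbit. Rosen, Hoyos, Cheng, Kileel and Shkolnisky \cite{RHCKS} defined the normalized $G$-invariant graph Laplacian $\tilde L$, whose vertex set is the union $G\cdot X$ of these orbits. Their main theorem \cite[Theorem 11]{RHCKS} assumes uniform sampling and an action that is free almost everywhere. It states that for smooth $f$ and $A\in G$, with high probability,
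\begin{equation}\label{eq:old}
\frac4\epsilon\tilde Lf(Ax_i)=\Delta_\M f(Ax_i)+O\Big(\frac{1}{N^{1/2}\epsilon^{1/2+q/4}}\Big)+O(\epsilon),\qquad q=d-d_G .
\end{equation}
The first error term is called the variance error. Balancing it against the bias gives the rate $N^{-2/(q+6)}$.

In this paper we keep the vertices and the kernel, and change only the diagonal normalization. We give the $j$-th orbit a weight $w_j\ge0$, chosen so that every orbit of positive weight has degree one and no orbit has a smaller degree. For the resulting operator $\Leq_\epsilon$ we prove
\begin{equation}\label{eq:new}
\frac4\epsilon \Leq_\epsilon f(Ax_i)=\Delta_\M f(Ax_i)+O(\epsilon)
\qquad\text{for}\quad \epsilon\gtrsim\Big(\frac{\log N}{N}\Big)^{2/q}\log N .
\end{equation}
This range contains every bandwidth for which the error in \eqref{eq:old} tends to zero. The two examples of \cite{RHCKS}, namely $SU(2)$ acting on $S^4$ and $\mathbb{T}^2$ acting on $S^3$, both have $q=1$. There the rate improves from $N^{-2/7}$ to $N^{-2}\log^3N$.

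We make four contributions. First, we prove \eqref{eq:new} uniformly over the point and over the unit ball of $C^4(\M)$ (Theorem \ref{thm:main}). The action need not be free, singular orbits are allowed, and the sampling density may be unknown and discontinuous. Second, we show that combining $k$ bandwidths gives the rate $N^{-2k/q}$ on $C^{2k+2}(\M)$, up to logarithms. Third, we show that no estimator has better exponents (Theorem \ref{thm:lower}), and that a change of normalization is necessary, because the variance error in \eqref{eq:old} is attained by $\tilde L$ (Theorem \ref{thm:equal}). Fourth, we prove spectral convergence of $\Leq_\epsilon$ with error $O(\epsilon)$ (Theorem \ref{thm:spec}). Spectral convergence of the $G$-GL was proposed as a problem in \cite[Section 7]{RHCKS}.

Section \ref{sec:related} compares these results with earlier work, and Section \ref{sec:prelim} collects background. Section \ref{sec:main} defines the operator and states the theorems. Section \ref{sec:summary} lists open questions. All proofs are in the appendices.

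\section{Related work}\label{sec:related}

The estimate \eqref{eq:old} was first proved for $G=SO(2)$ by Landa and Shkolnisky \cite{LS}, and for general groups in \cite{RHCKS,HK}. Vigder et al.\ \cite{Vigder} recently treated three families of invariant kernels for free actions, and obtained the same variance error. The dimension of the orbit space also governs the gain from invariance in kernel regression \cite{TJ}.

Two diagonal normalizations are in common use. The density normalization of \cite{CL}, adapted to groups in \cite{LS,RHCKS}, takes $w_j$ to be the reciprocal degree. The bi-stochastic normalization \cite{WR,ChL} solves $w_i(Ww)_i=1$, where $W$ is the affinity matrix. Without a group, the pointwise rate proved for both is $N^{-2/(d+6)}$ up to logarithms \cite{CW,ChL}. Our weights instead solve $(Ww)_i=1$ subject to a sign constraint. Such weights are the equilibrium measures of potential theory, and after rescaling they are the maximum diversity distributions of \cite{LM}. We do not know of an earlier convergence rate for the graph Laplacian they define, even for the trivial group. For spectral convergence under the usual normalizations, see \cite{CGT,CW,WR}.

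Numerical analysis offers other ways to avoid Monte Carlo errors. Volume weights computed from local geometry are used in \cite{BSW,LSS}. Local polynomial fits \cite{LZ,JLYH} are consistent to high order, so for the trivial group fast rates are already available from other estimators. Those methods use tangent coordinates, and local fits generally produce non-symmetric matrices with weights of both signs. The operator studied here needs only the affinities. It is the Laplacian of a reversible random walk, and it retains the Fourier block structure of the $G$-GL.

Several of our tools are classical. Lemma \ref{lem:quad} uses the Neumann series method of irregular sampling \cite{FG}, and is related to positive quadrature \cite{MNW} and to approximate partitions of unity by Gaussians \cite{LMS}. Lemma \ref{lem:local} rests on the Bargmann transform and an anti-Wick representation \cite{Folland}. The lower bounds use the standard bump function argument and Korovkin's saturation argument \cite{Korovkin}, and the spectral proof uses covariance operators as in \cite{RBD}. The main new step is to show that the Gaussian equilibrium measure of an arbitrary subset of $\M$ is a quadrature rule of arbitrarily high order wherever that subset is \emph{locally} dense.

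\section{Preliminaries}\label{sec:prelim}

We identify $\mathbb{C}^n$ with $\R^m$, $m=2n$. Throughout, $\M\subset\R^m$ is a smooth compact submanifold without boundary, of dimension $d\ge1$. Its volume element is $dy$, and $\Delta_\M=-\operatorname{div}\nabla$. Distances and balls are Euclidean, and $\norm\nu$ is the total variation of a measure $\nu$. We write
\begin{equation}
h=\sqrt\epsilon,\qquad \ell=\log(1/\epsilon),\qquad K\nu(x)=\int K(x,y)\,d\nu(y).
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line. They never depend on $N$ or $\epsilon$.

\subsection{Orbits and their neighborhoods}

Let $G$ be a compact group of unitary matrices with $G\cdot\M=\M$, and let $\eta$ be its Haar probability measure. Finite groups are allowed. Each orbit is a compact submanifold of $\M$.

\begin{definition}
The codimension of the orbit of $x\in\M$, and the tube of radius $r$ around it, are
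\[
q(x)=d-\dim(G\cdot x),\qquad \mathcal T(x,r)=\{y\in\M:\dist(y,G\cdot x)<r\}.
\]
Let $\mathcal N_x$ be the orthogonal complement of $T_x(G\cdot x)$ in $T_x\M$. We call $x$ \emph{regular} if its stabilizer acts trivially on $\mathcal N_x$.
\end{definition}

A point with trivial stabilizer is regular and has $q(x)=d-d_G$. If $\M$ is connected, the principal orbit theorem \cite{Bredon} shows that almost every point is regular and has $q(x)=\dim(\M/G)$.

\begin{lemma}\label{lem:tube}
(a) For each $x\in\M$ there is $C_x$ with $\Vol\mathcal T(x,r)\le C_xr^{q(x)}$ for $r\le1$.

(b) Let $S\subset\M$ be compact, and let $q\le d$ be an integer with $q(x)\le q$ on $S$. There are $c,r_1>0$ such that $\Vol\mathcal T(y,r)\ge cr^q$ whenever $r\le r_1$, $y\in\M$ and $\dist(y,G\cdot S)\le r_1$.
\end{lemma}

\subsection{Gaussian integrals over the manifold}

By compactness there is $r_0>0$ such that each $x\in\M$ has a graph chart
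\begin{equation}\label{eq:chart}
u\mapsto x+u+\phi(u),\qquad u\in T_x\M\cong\R^d,\quad |u|<r_0,
\end{equation}
whose image contains $\M\cap B(x,r_0)$. Here $\phi(u)\perp T_x\M$, $\phi(0)=0$, $D\phi(0)=0$ and $\norm{D\phi}\le1$. The derivatives of $\phi$ of each order are bounded uniformly in $x$. We use the standard expansion of \cite{CL,Singer} to all orders.

\begin{lemma}\label{lem:exp}
There are differential operators $E_j$ on $\M$ with smooth coefficients such that, for every $J\ge0$ and uniformly in $x\in\M$,
\[
(\pi\epsilon)^{-d/2}\int_\M K(x,y)f(y)\,dy=\sum_{j=0}^J\epsilon^jE_jf(x)+O\big(\epsilon^{J+1}\norm f_{C^{2J+2}}\big).
\]
Moreover, $E_0f=f$ and $E_1f=fE_11-\frac14\Delta_\M f$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:prelim}.

\section{The equilibrium $G$-invariant graph Laplacian}\label{sec:main}

A non-zero vector $w\in[0,\infty)^N$ defines a $G$-invariant measure $\mu_w$ on $G\cdot X$ by
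\[
\int f\,d\mu_w=\sum_{j=1}^Nw_j\int_Gf(Bx_j)\,d\eta(B).
\]
For any finite non-zero measure $\mu\ge0$ on $\M$, put
\begin{equation}\label{eq:Lmu}
L_\mu f(x)=\frac{1}{K\mu(x)}\int K(x,y)\big(f(x)-f(y)\big)\,d\mu(y),\qquad x\in\M .
\end{equation}
For equal weights, $L_{\mu_w}$ evaluated at the points $Ax_i$ is the normalized $G$-GL $\tilde L$ of \cite{RHCKS}. We keep the symbol $\tilde L$ for it at all points of $\M$.

The degrees are given by $K\mu_w(Ax_i)=(\widehat Ww)_i$, where
\[
\widehat W_{ij}=\int_GK(x_i,Bx_j)\,d\eta(B).
\]
This $N\times N$ matrix is the block of the $G$-GL affinities that belongs to the trivial representation. It is symmetric and has positive entries. It is positive semi-definite because $w^T\widehat Ww=\iint K\,d\mu_w\,d\mu_w$ for all real $w$.

\begin{definition}
\emph{Equilibrium weights} are a solution of the convex program
\begin{equation}\label{eq:qp}
\min_{w\ge0}\ \tfrac12w^T\widehat Ww-\sum_{i=1}^Nw_i .
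\end{equation}
The \emph{equilibrium $G$-GL} is $\Leq_\epsilon=L_{\mu_w}$ for any such $w$.
\end{definition}

A solution exists, since the objective is at least $\sum_i(\frac12\widehat W_{ii}w_i^2-w_i)$. The first order conditions are
\begin{equation}\label{eq:kkt}
(\widehat Ww)_i\ge1\ \text{ for all }i,\qquad (\widehat Ww)_i=1\ \text{ if }w_i>0 .
\end{equation}
In particular $w\ne0$, and on $L^2(\mu_w)$ we have
\begin{equation}\label{eq:selfadj}
\Leq_\epsilon=I-P_{\mu_w},\qquad P_\mu f(x)=\int K(x,y)f(y)\,d\mu(y).
\end{equation}
Thus $\Leq_\epsilon$ is self-adjoint. The new affinities $w_iw_jK(Ax_i,Bx_j)$ still depend on $A,B$ only through $A^*B$, which is the property behind the block diagonalization in \cite[Section 4.1]{RHCKS}.

\subsection{Convergence of the equilibrium $G$-GL}

For $k\ge1$, define the Richardson combination
\begin{equation}\label{eq:rich}
\Delta_{k,\epsilon}=\sum_{a=1}^k(-1)^{a-1}\binom ka\frac{4}{a\epsilon}\Leq_{a\epsilon},
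\qquad\text{so that}\qquad \Delta_{1,\epsilon}=\frac4\epsilon\Leq_\epsilon .
\end{equation}
Each term uses the weights of its own bandwidth. The following is our main result.

\begin{theorem}\label{thm:main}
Let $x_1,\dots,x_N$ be i.i.d.\ with a measurable density $p\ge p_0>0$ on $\M$. Let $S\subset\M$ be compact, let $q\le d$ be an integer with $q(x)\le q$ on $S$, and let $k\ge1$. There are a constant $C$ depending only on $\M,k$, and constants $c_1,C_1,\epsilon_1>0$ depending also on $G,S,p_0$, with the following property. For all $N$ and all $\epsilon\le\epsilon_1$, with probability at least
\begin{equation}\label{eq:prob}
1-C_1(\epsilon/\ell)^{-q/2}\exp\big(-c_1N(\epsilon/\ell)^{q/2}\big),
\end{equation}
we have, simultaneously for all $x\in G\cdot S$ and all $f$ for which the right side is finite,
\begin{align}
\Big|\frac4\epsilon\Leq_\epsilon f(x)-\Delta_\M f(x)\Big|&\le C\epsilon\norm f_{C^4},\label{eq:main1}\\
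\big|\Delta_{k,\epsilon}f(x)-\Delta_\M f(x)\big|&\le C\epsilon^k\norm f_{C^{2k+2}}.\label{eq:maink}
\end{align}
If $q\ge1$ and $\epsilon=C_2(\log N/N)^{2/q}\log N$ with $C_2$ large enough, then \eqref{eq:prob} exceeds $1-N^{-2}$ for large $N$.
\end{theorem}

Taking $S=\{x\}$ gives the exponent $2/q(x)$ in \eqref{eq:main1} at any point with $q(x)\ge1$, singular or not. Taking $S=\M$ gives a uniform bound with $q=\max_xq(x)$. At a random data point we obtain the counterpart of \eqref{eq:old}.

\begin{corollary}\label{cor:data}
Let the sample be as in Theorem \ref{thm:main}, and suppose that $q(x)=q$ almost everywhere. This holds with $q=d-d_G$ under the hypotheses of \eqref{eq:old}. Let $N\to\infty$ and $\epsilon\to0$ with $N(\epsilon/\ell)^{q/2}/\log N\to\infty$. Then for each fixed $i$, with probability tending to one,
\[
\sup_{A\in G}\Big|\frac4\epsilon\Leq_\epsilon f(Ax_i)-\Delta_\M f(Ax_i)\Big|\le C\epsilon\norm f_{C^4}\qquad\text{for all }f\in C^4(\M),
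\]
where $C$ depends only on $\M$. The condition on $N$ holds whenever $N\epsilon^{1+q/2}\ge1$.
\end{corollary}

The choice of weights is motivated by the identity
\begin{equation}\label{eq:grad}
\nabla K\mu(x)=\frac2\epsilon\int K(x,y)\,\Pi_x(y-x)\,d\mu(y),
\end{equation}
where $\Pi_x$ is the projection onto $T_x\M$. It shows that the linear part of $f$ contributes $-2\langle\nabla f,\nabla\log K\mu\rangle$ to $\frac4\epsilon L_\mu f$. The variance error therefore comes from fluctuations of the degree, which \eqref{eq:kkt} suppresses.

The difficulty is that \eqref{eq:qp} is a global, constrained and badly conditioned problem. At the bandwidths of interest, $G\cdot X$ can have holes much wider than $\sqrt\epsilon$ near the singular orbits, as it does in both examples of \cite{RHCKS}. We must show that such holes have no appreciable effect elsewhere. The next theorem does this. It involves neither randomness nor a group.

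\begin{definition}
Let $Y\subset\M$ be compact and non-empty, and let $0\le\tau<1$. A finite measure $\mu\ge0$ on $Y$ is a \emph{$\tau$-equilibrium measure} of $Y$ if
\begin{equation}\label{eq:tau}
K\mu\ge1-\tau\ \text{ on }Y,\qquad \int|K\mu-1|\,d\mu\le\tau .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:det}
There are differential operators $\mathcal D_1,\mathcal D_2,\dots$ depending only on $\M$, and for each $k\ge1$ constants $c_0,C,\epsilon_0>0$ depending only on $\M,k$, such that the following holds for $\epsilon\le\epsilon_0$. Let $Y\subset\M$ be compact, let $x\in\M$, and suppose that
\begin{equation}\label{eq:dense}
\dist(y,Y)\le c_0\sqrt{\epsilon/\ell}\qquad\text{for all }y\in\M\text{ with }\norm{y-x}\le\ell^2\sqrt\epsilon .
\end{equation}
If $\mu$ is a $\tau$-equilibrium measure of $Y$ with $\tau\le\epsilon^{2k+2+d}$, then
\begin{equation}\label{eq:det}
\Big|\frac4\epsilon L_\mu f(x)-\Delta_\M f(x)-\sum_{j=1}^{k-1}\epsilon^j\mathcal D_jf(x)\Big|\le C\epsilon^k\norm f_{C^{2k+2}}
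\end{equation}
for all $f\in C^{2k+2}(\M)$.
\end{theorem}

Theorem \ref{thm:det} is proved in Appendix \ref{app:det}. Theorem \ref{thm:main} and Corollary \ref{cor:data} are deduced from it in Appendix \ref{app:main}.

\begin{remark}
The program \eqref{eq:qp} need not be solved exactly. By Theorem \ref{thm:det}, the bound \eqref{eq:main1} holds for every $w\ge0$ such that $\min_i(\widehat Ww)_i\ge1-\epsilon^{d+4}$ and $\sum_iw_i|(\widehat Ww)_i-1|\le\epsilon^{d+4}$. In particular, the weights can be taken strictly positive.
\end{remark}

\subsection{Optimality of the rate}

The exponents in Theorem \ref{thm:main} cannot be improved, even by a method that knows $\M$ and the values of $f$ on the orbit of $x$.

\begin{theorem}\label{thm:lower}
Let the sample be i.i.d.\ with a bounded density. Let $x\in\M$ have $q=q(x)\ge1$, and let $k\ge1$ and $0<\beta<1$. There are $c>0$ and $f_1,f_2\in C^\infty(\M)$ such that for every $N$, with probability at least $1-\beta$, both of the following hold.
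\begin{enumerate}
\item Every rule $\widehat\Delta$ that computes a number from the restriction of $f$ to $G\cdot X\cup G\cdot x$ satisfies
\[
\sup_{\norm f_{C^{2k+2}}\le1}\big|\widehat\Delta(f)-\Delta_\M f(x)\big|\ge cN^{-2k/q}.
\]
\item If $\widehat\Delta(f)=\int(f(x)-f(y))\,d\rho(y)$ for a finite measure $\rho\ge0$ on $G\cdot X\cup G\cdot x$, then
\[
\max_{j=1,2}\big|\widehat\Delta(f_j)-\Delta_\M f_j(x)\big|\ge cN^{-2/q}.
\]
\end{enumerate}
\end{theorem}

Part 2 says that no graph Laplacian with non-negative weights has a pointwise rate better than $N^{-2/q}$, even on smooth functions. The proof is in Appendix \ref{app:lower}.

We next return to equal weights. The following theorem extends \eqref{eq:old} to all actions and shows that it is exact. For the trivial group, compare \cite{Singer,GK}.

\begin{theorem}\label{thm:equal}
Let the sample be i.i.d.\ and uniform. Let $x\in\M$, $q=q(x)$ and $f\in C^4(\M)$.
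\begin{enumerate}
\item For small $\epsilon$ and $1\le t\le cN\epsilon^{q/2}$, with probability at least $1-4e^{-t}$,
\[
\Big|\frac4\epsilon\tilde Lf(x)-\Delta_\M f(x)\Big|\le C\norm f_{C^4}\Big(\epsilon+\frac{t^{1/2}}{N^{1/2}\epsilon^{1/2+q/4}}\Big).
\]
The constants depend only on $\M$ and $G\cdot x$. The same bound holds at $x=Ax_i$, conditionally on $x_i$.
\item Let $x$ be regular, and let the projection $\nabla^\perp f$ of $\nabla f(x)$ onto $\mathcal N_x$ be non-zero. If $\epsilon\to0$ and $N\epsilon^{q/2}\to\infty$, there are deterministic numbers $e_\epsilon=O(\epsilon)$ such that
\[
N^{1/2}\epsilon^{1/2+q/4}\Big(\frac4\epsilon\tilde Lf(x)-\Delta_\M f(x)-e_\epsilon\Big)
\]
converges in law to a centered Gaussian with variance
\begin{equation}\label{eq:var}
\frac{4\Vol(\M)\,|\nabla^\perp f|^2}{(2\pi)^{q/2}\Vol(G\cdot x)} .
\end{equation}
Here $\Vol(G\cdot x)$ is the $(d-q)$-dimensional volume of the orbit.
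\item Under the assumptions of part 2, for each $\beta>0$ there is $c>0$ such that for large $N$, with probability at least $1-\beta$, the error of $\frac4\epsilon\tilde L$ at $x$ is at least $cN^{-2/(q+6)}$ for one of the functions $f$ and $\norm{\cdot-x}^4$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:equal}.

\subsection{Spectral convergence}

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\Delta_\M$. For equilibrium weights $w$, put $\bar\mu=(\pi\epsilon)^{d/2}\mu_w$, and let $\lambda_{1,\epsilon}\le\lambda_{2,\epsilon}\le\cdots$ be the lowest eigenvalues of $\frac4\epsilon\Leq_\epsilon$ on $L^2(\bar\mu)$. Both lists count multiplicities.

\begin{theorem}\label{thm:spec}
Let the sample be as in Theorem \ref{thm:main}, let $q=\max_{x\in\M}q(x)$, and fix $j\ge1$. For all sufficiently small $\epsilon$, with a probability bounded below as in \eqref{eq:prob},
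\[
|\lambda_{j,\epsilon}-\lambda_j|\le C_j\epsilon .
\]
On the same event, for each unit eigenfunction $u\in L^2(\bar\mu)$ with eigenvalue $\lambda_{j,\epsilon}$, there is a unit eigenfunction $\varphi\in L^2(\M)$ of $\Delta_\M$ with eigenvalue $\lambda_j$ such that $\norm{u-\varphi}_{L^2(\bar\mu)}\le C_j\epsilon$. The constant $C_j$ depends only on $\M$ and $j$.
\end{theorem}

For a free action with $d>d_G$, this gives the rate $N^{-2/(d-d_G)}$ up to logarithms. The proof is in Appendix \ref{app:spec}.

\section{Summary and future work}\label{sec:summary}

The variance error of the $G$-GL is caused by giving all orbits the same weight. Equilibrium weights remove it, and raise the pointwise convergence exponent from $2/(q+6)$ to the optimal value $2/q$.

Several questions remain. Our upper and lower bounds differ by logarithmic factors. The thresholds on $\epsilon$ given by the proofs are very small, and we have not studied the method numerically. Finally, like \eqref{eq:old}, our results concern samples that lie exactly on $\M$. It would be useful to know how \eqref{eq:qp} should be regularized for noisy data.

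\appendix

\section{Proofs of Lemmas \ref{lem:tube} and \ref{lem:exp}}\label{app:prelim}

\begin{proof}[Proof of Lemma \ref{lem:tube}]
For $y\in\M$ and $r\le2$ we have $cr^d\le\Vol(\M\cap B(y,r))\le Cr^d$. The orbit of $x$ is covered by $C_xr^{q(x)-d}$ balls of radius $r$ centered on it, and the doubled balls cover $\mathcal T(x,r)$. This proves (a).

For (b), fix $x\in S$. Choose $Z_1,\dots,Z_{d-q}$ in the Lie algebra of $G$ so that the vectors $Z_ix$ are linearly independent over $\R$. The map $t\mapsto\exp(\sum_it_iZ_i)y$ has an injective differential at $t=0$, $y=x$. Hence it is bi-Lipschitz on a fixed ball around $t=0$, uniformly for $y$ near $x$. For such $y$ and small $r$, the orbit $G\cdot y$ contains at least $cr^{q-d}$ points at mutual distance at least $2r$. The open balls of radius $r$ around them are disjoint, so $\Vol\mathcal T(y,r)\ge cr^q$. Now use the compactness of $S$ and the identity $\mathcal T(Ay,r)=\mathcal T(y,r)$.
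\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
Put $u=hv$ in \eqref{eq:chart}, and let $\mathcal J=\det(I+D\phi^TD\phi)^{1/2}$. Up to an exponentially small error, the left side equals
\[
\pi^{-d/2}\int_{|v|<r_0/h}e^{-|v|^2}F(h,v)\,dv,\qquad F(h,v)=e^{-|\phi(hv)/h|^2}(f\mathcal J)(hv),
\]
where $f$ is written in the chart. Since $\phi(hv)/h=\int_0^1D\phi(thv)v\,dt$, the derivatives of $F$ in $h$ up to order $2J+2$ are bounded by $C(1+|v|)^C\norm f_{C^{2J+2}}$. Expand $F$ in $h$ to order $2J+1$. The coefficients are polynomials in $v$. Because $F(-h,-v)=F(h,v)$, the coefficients of odd powers of $h$ are odd in $v$ and integrate to zero. The integrals of the even coefficients over $\R^d$ define the operators $E_j$, which depend smoothly on $x$.

Both $\mathcal J(hv)$ and the exponential in $F$ are $1+O(h^2)$ for fixed $v$. Hence $E_1f=fE_11+\frac14\sum_i\partial_i^2f(0)$. The metric in the chart is $I+O(|u|^2)$, so $\sum_i\partial_i^2f(0)=-\Delta_\M f(x)$.
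\end{proof}

\section{Proof of Theorem \ref{thm:det}}\label{app:det}

The proof has four parts. We construct a smooth measure $\mu_*$ with nearly constant degree. We approximate it near $x$ by a non-negative measure $\sigma$ on $Y$. We prove an inequality that bounds local moments by a localized energy. Finally, we use \eqref{eq:tau} to bound the localized energy of $\mu-\sigma$.

In this appendix the constants depend only on $\M$ and on the integers $J,k,s$. We put $\Lambda=\ell^2/4$ and assume that $\epsilon$ is small.

\subsection{A smooth reference measure}

Define smooth functions on $\M$ by $b_0=1$ and $b_j=-\sum_{i=1}^jE_ib_{j-i}$. Given $J\ge1$, set
\[
b=\sum_{j=0}^J\epsilon^jb_j,\qquad d\mu_*=(\pi\epsilon)^{-d/2}b(y)\,dy .
\]
Then $\frac12\le b\le2$, and Lemma \ref{lem:exp} gives
\begin{equation}\label{eq:Kstar}
K\mu_*=1+O(\epsilon^{J+1})\quad\text{on }\M .
\end{equation}
Put $\mathcal D_jf=4\sum_{i=0}^{j+1}\big(fE_ib_{j+1-i}-E_i(b_{j+1-i}f)\big)$. These operators do not depend on $J$, and $\mathcal D_0=\Delta_\M$. For $k\le J$, Lemma \ref{lem:exp} applied to $b$ and to $bf$ gives
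\begin{equation}\label{eq:bias}
\frac4\epsilon\int K(x,y)\big(f(x)-f(y)\big)\,d\mu_*(y)=\sum_{j=0}^{k-1}\epsilon^j\mathcal D_jf(x)+O\big(\epsilon^k\norm f_{C^{2k+2}}\big).
\end{equation}

\subsection{A local positive quadrature}

\begin{lemma}\label{lem:quad}
Suppose that \eqref{eq:dense} holds, with $c_0$ sufficiently small in terms of $d$ and $J$. Then there is a measure $\sigma\ge0$ on $Y$ with $\norm\sigma\le C\Lambda^d$ such that
\[
\Big|\int K(x',y)\Big(\frac{y-x}{h}\Big)^\alpha d(\sigma-\mu_*)(y)\Big|\le C\epsilon^J
\]
for all multi-indices $|\alpha|\le J$ and all $x'\in\M$ with $\norm{x'-x}\le h\Lambda$.
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Let $\gamma(v)=x+hv+\phi(hv)$ be the rescaled chart. In it, $\mu_*$ has the positive bounded density $\varrho(v)=\pi^{-d/2}b(\gamma(v))\mathcal J(hv)$. Put
\[
V=\{v\in\R^d:|v|\le2\Lambda\},\qquad\delta=c_0\ell^{-1/2},\qquad\Omega=\sqrt{8(J+1)\ell}.
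\]
For $v\in V$ we have $\norm{\gamma(v)-x}\le h\ell^2$. By \eqref{eq:dense}, some point of $Y$ lies within $h\delta$ of $\gamma(v)$. Projecting onto $T_x\M$ shows that this point is $\gamma(v')$ with $|v'-v|\le\delta$. Partition $V$ into finitely many Borel sets of diameter at most $\delta$, and choose one such $v'$ for each set. This gives a Borel map $T$ with $\gamma(Tv)\in Y$ and $|Tv-v|\le2\delta$ on $V$. Set $Tv=v$ outside $V$.

Fix a real even Schwartz function $\theta$ on $\R^d$ whose Fourier transform equals $1$ on the unit ball, and let $\theta_\Omega=\Omega^d\theta(\Omega\,\cdot)$. For a bounded Borel function $a$, define
\[
\mathcal Sa(u)=\int_{\R^d}\big[\theta_\Omega(u-v)-\theta_\Omega(u-Tv)\big]a(v)\,dv .
\]
If $2\delta\Omega\le1$, the mean value theorem bounds the norm of $\mathcal S$ for the supremum norm by
\[
2\delta\Omega\int_{\R^d}\sup_{|z|\le1}|\nabla\theta(v+z)|\,dv .
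\]
Since $\delta\Omega=c_0\sqrt{8(J+1)}$, this is at most $\frac13$ for small $c_0$. The Neumann series then gives a solution of $a=1+\mathcal Sa$ with $\frac12\le a\le\frac32$. Define $\sigma$ by
\[
\int g\,d\sigma=\int_Vg(\gamma(Tv))\,\varrho(Tv)\,a(v)\,dv .
\]
This measure is non-negative, is supported on $Y$, and has mass at most $C\Lambda^d$.

\emph{Step 2: reduction to a polynomial times a Gaussian.} Write $x'=\gamma(v_0)$ with $|v_0|\le\Lambda$, and put $\phi_h(v)=\phi(hv)/h$. In the chart, the integrand of the lemma multiplied by $\varrho$ equals $e^{-|v-v_0|^2}R(v)$, where
\[
R(v)=e^{-|\phi_h(v)-\phi_h(v_0)|^2}\,\big(v+\phi_h(v)\big)^\alpha\,\varrho(v).
\]
On $|v|\le3\Lambda$ we have $\phi_h(v)=O(h\Lambda^2)$. Replace $\phi_h(v)$, $\varrho(v)$ and the exponential function in $R$ by their Taylor polynomials of degree $2J+3$ at the origin. This changes $R$ by $O(h^{2J+3}\Lambda^C)$. Thus $R=Q+O(\epsilon^{J+1})$ on $|v|\le3\Lambda$, where $Q$ is a polynomial with bounded degree and bounded coefficients.

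Let $\Psi(v)=e^{-|v-v_0|^2}Q(v)$ on $\R^d$. Outside $V$ we have $|v-v_0|\ge\Lambda$. Points of $\M$ outside $\gamma(V)$ are at distance at least $h\Lambda$ from $x'$. These regions contribute less than any power of $\epsilon$. Therefore the integrals against $\sigma$ and $\mu_*$ in the lemma equal, up to $O(\epsilon^J)$,
\[
\int_{\R^d}\Psi(Tv)a(v)\,dv\qquad\text{and}\qquad\int_{\R^d}\Psi(v)\,dv .
\]

\emph{Step 3: comparison.} Let $\Psi_1=\Psi-\theta_\Omega*\Psi$. Multiply $a=1+\mathcal Sa$ by $\Psi$, integrate, and rearrange. This gives
\begin{equation}\label{eq:quaderr}
\int\Psi(Tv)a(v)\,dv-\int\Psi(v)\,dv=\int\big[\Psi_1(Tv)-\Psi_1(v)\big]a(v)\,dv .
\end{equation}
The Fourier transform of $\Psi_1(v_0+\cdot)$ is $(1-\hat\theta(\omega/\Omega))\tilde Q(\omega)e^{-|\omega|^2/4}$, where $\tilde Q$ is a polynomial of bounded degree with coefficients $O(\Lambda^C)$. It vanishes for $|\omega|\le\Omega$. Hence its derivatives up to order $d+1$ have $L^1$ norm at most $C\Lambda^Ce^{-\Omega^2/8}=C\Lambda^C\epsilon^{J+1}$. By Fourier inversion,
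\[
|\Psi_1(v)|\le C\epsilon^J(1+|v-v_0|)^{-d-1}.
\]
Since $|Tv-v|\le1$, the right side of \eqref{eq:quaderr} is $O(\epsilon^J)$.
\end{proof}

\subsection{A localized energy inequality}

Multiplying a positive definite kernel by a weight in one variable generally destroys positivity. The next lemma shows that for the Gaussian kernel and a wide Gaussian weight, the loss is exponentially small.

\begin{lemma}\label{lem:local}
Let $\nu$ be a finite real signed measure with compact support in $\R^m$, and let $0<t\le1$. Put
\[
\mathcal E_t(\nu)=\iint e^{-t|y|^2}e^{-|y-z|^2}\,d\nu(y)\,d\nu(z).
\]
For every multi-index $\alpha$,
\[
\Big|\int y^\alpha e^{-|y|^2}d\nu(y)\Big|^2\le C_\alpha\Big(\mathcal E_t(\nu)+Ct^{-m/2}e^{-\pi/(4\sqrt t)}\norm\nu^2\Big),
\]
where $C$ depends only on $m$, and $C_\alpha$ only on $m$ and $\alpha$.
\end{lemma}

\begin{proof}
Write $\zeta=\xi+i\omega\in\mathbb{C}^m$, and let the dot product be bilinear. We claim that
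\begin{equation}\label{eq:gauss}
e^{2y\cdot z-t|y|^2}=\frac1{(2\pi)^m}\iint e^{-\frac{2+t}4|\xi|^2-\frac{2-t}4|\omega|^2+\frac{it}2\xi\cdot\omega}\,e^{\zeta\cdot y+\bar\zeta\cdot z}\,d\xi\,d\omega .
\end{equation}
Put $u=y+z$ and $v=y-z$, so that $\zeta\cdot y+\bar\zeta\cdot z=\xi\cdot u+i\omega\cdot v$. Integration in $\omega$ gives the factor $(4\pi/(2-t))^{m/2}$ and leaves the exponent
\[
-\frac{2+t}4|\xi|^2+\xi\cdot u-\frac{|v+t\xi/2|^2}{2-t}
=-\frac{|\xi|^2+|v|^2}{2-t}+\xi\cdot\Big(u-\frac{tv}{2-t}\Big).
\]
Integration in $\xi$ gives the factor $(\pi(2-t))^{m/2}$ and the exponent
\[
\frac{2-t}4|u|^2-\frac t2u\cdot v-\frac{2+t}4|v|^2=2y\cdot z-t|y|^2 .
\]
This proves \eqref{eq:gauss}.

Consider the entire function $F(\zeta)=\int e^{-|y|^2+\zeta\cdot y}d\nu(y)$. Multiply \eqref{eq:gauss} by $e^{-|y|^2-|z|^2}$, integrate against $\nu\otimes\nu$, and take real parts. Fubini's theorem applies because $\nu$ has compact support. We get
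\begin{equation}\label{eq:antiwick}
\mathcal E_t(\nu)=\frac1{(2\pi)^m}\iint e^{-\frac{2+t}4|\xi|^2-\frac{2-t}4|\omega|^2}\cos\Big(\frac t2\,\xi\cdot\omega\Big)|F(\zeta)|^2\,d\xi\,d\omega .
\end{equation}
Since $|F(\zeta)|\le\norm\nu e^{|\xi|^2/4}$, the integrand has absolute value at most $\norm\nu^2e^{-(t|\xi|^2+|\omega|^2)/4}$. It can be negative only where $|\xi||\omega|\ge\pi/t$. On that set,
\[
\frac{t|\xi|^2+|\omega|^2}8\ge\frac{\sqrt t\,|\xi||\omega|}4\ge\frac{\pi}{4\sqrt t}.
\]
The integral of the negative part is therefore at most
\[
\norm\nu^2e^{-\pi/(4\sqrt t)}\iint e^{-(t|\xi|^2+|\omega|^2)/8}\,d\xi\,d\omega=Ct^{-m/2}e^{-\pi/(4\sqrt t)}\norm\nu^2 .
\]
On $|\zeta|\le1$ the integrand is at least $c|F(\zeta)|^2$. Hence
\[
c\int_{|\zeta|\le1}|F|^2\le\mathcal E_t(\nu)+Ct^{-m/2}e^{-\pi/(4\sqrt t)}\norm\nu^2 .
\]
The moment in the lemma is $\partial^\alpha F(0)$, and Cauchy's estimates give $|\partial^\alpha F(0)|^2\le C_\alpha\int_{|\zeta|\le1}|F|^2$.
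\end{proof}

\subsection{The equilibrium measure as a quadrature rule}

\begin{lemma}\label{lem:key}
Let $s\ge1$ be an integer, and let $J=2s+d$. Suppose that \eqref{eq:dense} holds with $c_0$ as in Lemma \ref{lem:quad}, and that $\mu$ is a $\tau$-equilibrium measure of $Y$ with $\tau\le\epsilon^J$. Then $\norm\mu\le C\epsilon^{-d/2}$, and for all $g\in C^{2s}(\M)$,
\begin{equation}\label{eq:key}
\Big|\int K(x,y)g(y)\,d(\mu-\mu_*)(y)\Big|\le C\epsilon^s\norm g_{C^{2s}} .
\end{equation}
\end{lemma}

\begin{proof}
Partition $\M$ into at most $C\epsilon^{-d/2}$ Borel sets $U_i$ of diameter at most $h$. By \eqref{eq:tau} and the Cauchy--Schwarz inequality,
\[
\norm\mu+1\ge\int K\mu\,d\mu\ge e^{-1}\sum_i\mu(U_i)^2\ge c\epsilon^{d/2}\norm\mu^2 .
\]
Thus $\norm\mu\le C\epsilon^{-d/2}$. Let $\sigma$ be given by Lemma \ref{lem:quad}, and put $\nu=\mu-\sigma$. Then $\norm\nu\le C\epsilon^{-d/2}$ as well.

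Take $t=\ell^{-5/2}$ and $\psi(y)=e^{-t\norm{y-x}^2/\epsilon}$. Both $e^{-t\Lambda^2}=e^{-\ell^{3/2}/16}$ and $e^{-\pi/(4\sqrt t)}=e^{-\pi\ell^{5/4}/4}$ are smaller than any power of $\epsilon$. On $\M\cap B(x,h\Lambda)$, Lemma \ref{lem:quad} and \eqref{eq:Kstar} give $|1-K\sigma|\le C\epsilon^J$. On the rest of $\M$ we have $\psi|1-K\sigma|\le e^{-t\Lambda^2}(1+\norm\sigma)$. So $\psi|1-K\sigma|\le C\epsilon^J$ on all of $\M$. It follows that
\begin{align*}
\int\psi\,K\nu\,d\nu
&=\int\psi\,(K\mu-1)\,d\mu-\int\psi\,(K\mu-1)\,d\sigma+\int\psi\,(1-K\sigma)\,d\nu\\
&\le\tau+\tau\norm\sigma+C\epsilon^J\norm\nu\le C\epsilon^{2s}.
\end{align*}
For the second term we used that $\sigma$ is non-negative and is supported on $Y$, where $K\mu-1\ge-\tau$.

The left side is $\mathcal E_t$ of the image of $\nu$ under $y\mapsto(y-x)/h$. Apply Lemma \ref{lem:local} to this image, and then Lemma \ref{lem:quad} with $x'=x$. We obtain
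\begin{equation}\label{eq:moments}
\Big|\int K(x,y)\Big(\frac{y-x}h\Big)^\alpha d(\mu-\mu_*)(y)\Big|\le C\epsilon^s,\qquad|\alpha|\le2s .
\end{equation}

Extend $g$ to $\R^m$ with a comparable $C^{2s}$ norm, using the nearest point projection and a cutoff. Let $Q$ be its Taylor polynomial of degree $2s-1$ at $x$. By \eqref{eq:moments}, the contribution of $Q$ to \eqref{eq:key} is $O(\epsilon^s\norm g_{C^{2s}})$. The remainder satisfies $|g-Q|\le C\norm g_{C^{2s}}\norm{y-x}^{2s}$. Integration in the chart gives
\[
\int K(x,y)\norm{y-x}^{2s}d\mu_*(y)\le C\epsilon^s .
\]
Since $\norm{y-x}^{2s}$ is a polynomial of degree $2s$, \eqref{eq:moments} gives the same bound for $\mu$. Both measures are non-negative, so the remainder also contributes $O(\epsilon^s\norm g_{C^{2s}})$.
\end{proof}

To finish the proof of Theorem \ref{thm:det}, take $s=k+1$, so that $J=2k+2+d$. With $g=1$, \eqref{eq:key} and \eqref{eq:Kstar} give $K\mu(x)=1+O(\epsilon^{k+1})$. With $g=f(x)-f$, \eqref{eq:key} shows that \eqref{eq:bias} remains true when $\mu_*$ is replaced by $\mu$. Dividing by $K\mu(x)$ gives \eqref{eq:det}. \qed

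\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:data}}\label{app:main}

Let $r_1$ be as in Lemma \ref{lem:tube}(b), and let $S'=\{y\in\M:\dist(y,G\cdot S)\le r_1\}$. Choose $c_0$ so that Theorem \ref{thm:det} holds with the orders $1$ and $k$, and put $r=c_0\sqrt{\epsilon/\ell}$.

Take a maximal family of points $y_i\in S'$ whose orbits are at mutual distance at least $r/2$. The tubes $\mathcal T(y_i,r/4)$ are disjoint, and each has volume at least $cr^q$. Hence there are at most $Cr^{-q}$ of them. With probability at least
\[
1-Cr^{-q}\exp(-cp_0Nr^q),
\]
each of them contains a sample point. This bound has the form \eqref{eq:prob}. Since $G$ acts by isometries, the distance between orbits satisfies the triangle inequality. On this event we therefore have
\begin{equation}\label{eq:cover}
\dist(y,G\cdot X)\le r\qquad\text{for all }y\in S'.
\end{equation}

For small $\epsilon$, \eqref{eq:cover} implies \eqref{eq:dense} for $Y=G\cdot X$, for every $x\in G\cdot S$, and for each of the bandwidths $\epsilon,2\epsilon,\dots,k\epsilon$. By \eqref{eq:kkt}, $\mu_w$ is a $0$-equilibrium measure of $Y$. Theorem \ref{thm:det} with order $1$ gives \eqref{eq:main1}. With order $k$ it gives \eqref{eq:maink}, because $\sum_{a=1}^k(-1)^{a-1}\binom ka a^j$ equals $1$ for $j=0$ and vanishes for $1\le j<k$.

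If $\epsilon=C_2(\log N/N)^{2/q}\log N$, then $\ell\le2\log N$ for large $N$. Hence $N(\epsilon/\ell)^{q/2}\ge(C_2/2)^{q/2}\log N$, which proves the last claim of the theorem.

For the corollary, fix $\beta>0$. Choose a compact set $S\subset\{x:q(x)=q\}$ that contains $x_i$ with probability at least $1-\beta$. The bound \eqref{eq:prob} tends to one, and the constant in \eqref{eq:main1} does not depend on $S$. Since $\beta$ is arbitrary, the conclusion follows. Finally, if $N\epsilon^{1+q/2}\ge1$, then $\ell\le\log N$ and $N(\epsilon/\ell)^{q/2}\ge N^{2/(q+2)}(\log N)^{-q/2}$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $r=c'N^{-1/q}$ with $c'$ small. By Lemma \ref{lem:tube}(a), with probability at least $1-\beta$ no sample point lies in $\mathcal T(x,r)$. This tube is invariant, so it then misses all of $G\cdot X$. We work on this event.

Let $f_1$ be a smooth function on $\M$ that equals $\dist(\cdot,G\cdot x)^2$ near $G\cdot x$ and is positive off this orbit. Its Hessian at $x$ is twice the projection onto $\mathcal N_x$, so $\Delta_\M f_1(x)=-2q$. For small $c'$ we have $f_1\ge r^2$ outside the tube, and $|\nabla f_1|\le Cr$ inside it.

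For part 1, take $\chi\in C_c^\infty((-1,1))$ with $\chi(u)=u$ near $0$, and put $f=r^{2k+2}\chi(f_1/r^2)$. In the tube, the derivatives of $f_1/r^2$ of order $j$ are $O(r^{-j})$. Hence $\norm f_{C^{2k+2}}\le C$. The function $f$ vanishes on $G\cdot X\cup G\cdot x$, and $\Delta_\M f(x)=-2qr^{2k}$. The rule returns the same number for $f/C$ and $-f/C$, so its error on one of them is at least $2qr^{2k}/C$.

For part 2, let $f_2=f_1^2$, so that $\Delta_\M f_2(x)=0$. If the error on $f_1$ is less than $q$, then $\int f_1\,d\rho\ge q$. On the support of $\rho$ we have $f_2\ge r^2f_1$, so the error on $f_2$ is $\int f_2\,d\rho\ge qr^2$. In either case one of the errors is at least $qr^2$. \qed

\section{Proof of Theorem \ref{thm:equal}}\label{app:equal}

Define
\[
U(y)=\int_GK(x,By)\,d\eta(B),\qquad Z(y)=\int_GK(x,By)\big(f(x)-f(By)\big)\,d\eta(B).
\]
Then $\tilde Lf(x)=\bar Z/\bar U$, where bars denote sample means. We have $\norm{x-By}=\norm{B^*x-y}$, and $B^*x$ is uniformly distributed on the orbit of $x$. This distribution gives mass at most $Cr^{d-q}$ to every ball of radius $r$. Summing over annuli, we get
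\begin{equation}\label{eq:orbint}
\sup_y\int_GK(x,By)\norm{x-By}^jd\eta(B)\le Ch^{d-q+j},\qquad 0\le j\le4 .
\end{equation}
By the invariance of the volume, the mean of the same integral over a uniform $y$ is of exact order $h^{d+j}$. Lemma \ref{lem:exp} gives
\[
\E U=\frac{(\pi\epsilon)^{d/2}}{\Vol(\M)}\big(1+O(\epsilon)\big),\qquad
\kappa:=\frac{\E Z}{\E U}=\frac\epsilon4\Delta_\M f(x)+O\big(\epsilon^2\norm f_{C^4}\big).
\]

\emph{Part 1.} Assume that $\norm f_{C^4}\le1$. The estimates above give
\[
U\le Ch^{d-q},\quad \E U^2\le Ch^{2d-q},\quad |Z|\le Ch^{d-q+1},\quad\E Z^2\le Ch^{2d-q+2}.
\]
Let $\delta=(t/(Nh^q))^{1/2}$, which is small by assumption. By Bernstein's inequality, with probability at least $1-4e^{-t}$,
\[
|\bar U-\E U|\le Ch^d\delta,\qquad|\bar Z-\E Z|\le Ch^{d+1}\delta .
\]
Hence $|\bar Z/\bar U-\kappa|\le Ch\delta$, and multiplying by $4/\epsilon$ proves the bound. Fixing one sample point changes the two means by $O(h^d\delta^2)$ and $O(h^{d+1}\delta^2)$. This gives the conditional statement.

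\emph{Part 2.} Let $V_x=\Vol(G\cdot x)$. Since $x$ is regular, $\Theta(Bx,\xi)=B\exp_x\xi$ is well defined for $\xi\in\mathcal N_x$. By the tubular neighborhood theorem, $\Theta$ is a diffeomorphism from $G\cdot x\times\{|\xi|<r_2\}$ onto a neighborhood of the orbit, for some $r_2>0$. Its differential at $(x,0)$ is the identity. After shrinking $r_2$ we have $\norm{\Theta(z,\xi)-x}^2\ge c(\norm{z-x}^2+|\xi|^2)$. By equivariance, the volume element is $j(\xi)\,dz\,d\xi$ with $j(0)=1$.

The function $Z$ is $G$-invariant, is exponentially small outside this neighborhood, and satisfies
\[
Z(\exp_xh\xi)=\frac1{V_x}\int_{G\cdot x}K\big(x,\Theta(z,h\xi)\big)\big(f(x)-f(\Theta(z,h\xi))\big)\,dz .
\]
Rescale $z$ by $h$ around $x$. Dominated convergence gives
\[
h^{q-d-1}Z(\exp_xh\xi)\longrightarrow-\frac{\pi^{(d-q)/2}}{V_x}e^{-|\xi|^2}\langle\nabla^\perp f,\xi\rangle ,
\]
where the tangential part of the gradient has cancelled by oddness. The left side is bounded by $Ce^{-c|\xi|^2}$. Squaring and integrating, we obtain
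\[
\E Z^2\sim h^{2d-q+2}\,\frac{\pi^{d-q}(\pi/2)^{q/2}\,|\nabla^\perp f|^2}{4V_x\Vol(\M)} .
\]

Now $\bar Z/\bar U-\kappa=(\bar Z-\kappa\bar U)/\bar U$. The variable $Z-\kappa U$ is centered and is bounded by $Ch^{d-q+1}$. Its variance is asymptotic to $\E Z^2$, because $\kappa^2\E U^2=O(h^{2d-q+4})$. Since $Nh^q\to\infty$, Lindeberg's condition holds and $\bar U/\E U\to1$ in probability. This gives the limit law, with $e_\epsilon=4\kappa/\epsilon-\Delta_\M f(x)$. The limiting variance is $\lim16h^{q-2}\E Z^2/(\E U)^2$, which equals \eqref{eq:var}.

\emph{Part 3.} For the function $\norm{\cdot-x}^4$, whose Laplacian vanishes at $x$, we have $0\le-Z\le Ch^{d-q+4}$ and $-\E Z\ge ch^{d+4}$. By Chebyshev's inequality, $\bar Z/\E Z\to1$ in probability. So the error for this function is at least $c\epsilon$ with probability tending to one.

In part 2 the distribution functions converge uniformly to that of a non-degenerate Gaussian. Hence, whatever the value of $e_\epsilon$, the error for $f$ is at least $cN^{-1/2}\epsilon^{-1/2-q/4}$ with probability at least $1-\beta/2$, for small $c$ and large $N$. Finally, $\max(\epsilon,N^{-1/2}\epsilon^{-1/2-q/4})\ge N^{-2/(q+6)}$. \qed

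\section{Proof of Theorem \ref{thm:spec}}\label{app:spec}

Let $s=12+3d$, and let $\mu_*$ be as in Lemma \ref{lem:key}. We work on the event \eqref{eq:cover} with $S=\M$, where $c_0$ is small enough for that lemma and for \eqref{eq:main1}. Put $\mu=\mu_w$ and $\nu=\mu-\mu_*$. Then $|K\nu|\le C\epsilon^s$ on $\M$ and $\norm\nu\le C\epsilon^{-d/2}$. Let $\lambda_1^*\le\lambda_2^*\le\cdots$ be the lowest eigenvalues of $\mathcal A_*=\frac4\epsilon(I-P_{\mu_*})$ on $L^2(b\,dy)$.

\emph{Step 1: comparison with $\mathcal A_*$.} For $a>0$, let
\[
I_a=\iint K^a\,d\nu\,d\nu=(4\pi a)^{-m/2}\int_{\R^m}e^{-|\omega|^2/(4a)}|\hat\nu(\omega/h)|^2\,d\omega .
\]
We have $I_1\le C\epsilon^{s-d/2}$ and $I_4\le C\epsilon^{-d}$. H\"older's inequality gives $I_2\le CI_1^{1/3}I_4^{2/3}\le C\epsilon^4$.

Let $\mathcal R$ be the restriction map from the reproducing kernel Hilbert space of $K$ to $L^2(\mu)$. Then $P_\mu=\mathcal R\mathcal R^*$ has the same non-zero eigenvalues as
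\[
\mathcal C_\mu=\mathcal R^*\mathcal R=\int K(\cdot,y)\otimes K(\cdot,y)\,d\mu(y).
\]
The same holds for $\mu_*$. The squared Hilbert--Schmidt norm of $\mathcal C_\mu-\mathcal C_{\mu_*}$ is $I_2$. By Weyl's inequality, the decreasing eigenvalue lists of $P_\mu$ and $P_{\mu_*}$, padded with zeros if necessary, differ by at most $C\epsilon^2$. Thus $|\lambda_{j,\epsilon}-\lambda_j^*|\le C\epsilon$. Step 2 shows that no padding occurs for fixed $j$ and small $\epsilon$.

\emph{Step 2: $\lambda_j^*\to\lambda_j$.} By \eqref{eq:Kstar} and \eqref{eq:bias}, $\mathcal A_*f\to\Delta_\M f$ uniformly for smooth $f$. The min-max principle gives $\limsup\lambda_j^*\le\lambda_j$.

Let $u_1,\dots,u_j$ be orthonormal eigenfunctions of $\mathcal A_*$ with eigenvalues $\lambda_1^*,\dots,\lambda_j^*$. By \eqref{eq:Kstar},
\[
\iint K(x,y)|u_i(y)-u_i(x)|^2\,d\mu_*(y)\,b(x)\,dx=\frac\epsilon2\lambda_i^*+O(\epsilon^2)\le C\epsilon .
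\]
In particular $\lambda_i^*\ge-C\epsilon$. Apply \eqref{eq:grad} to the measure $u_i\mu_*$, and write $u_i(y)=(u_i(y)-u_i(x))+u_i(x)$. We have $\int K(x,y)\norm{y-x}^2d\mu_*(y)=O(\epsilon)$. Also $\int K(x,y)(y-x)\,d\mu_*(y)=O(\epsilon)$, by \eqref{eq:bias} for the coordinate functions. The Cauchy--Schwarz inequality then gives
\[
|\nabla P_{\mu_*}u_i(x)|^2\le\frac C\epsilon\int K(x,y)|u_i(y)-u_i(x)|^2d\mu_*(y)+C|u_i(x)|^2 .
\]
Since $P_{\mu_*}u_i=(1-\epsilon\lambda_i^*/4)u_i$, the functions $u_i$ are bounded in $H^1(\M)$.

By Rellich's theorem, every sequence $\epsilon\to0$ has a subsequence along which $\lambda_i^*\to\bar\lambda_i$ and $u_i\to v_i$ in $L^2(\M)$, with the $v_i$ orthonormal. The symmetry of $\mathcal A_*$ gives $\langle v_i,\Delta_\M f\rangle=\bar\lambda_i\langle v_i,f\rangle$ for smooth $f$. So $v_1,\dots,v_j$ are orthonormal eigenfunctions of $\Delta_\M$, and $\bar\lambda_j\ge\lambda_j$. This proves that $\lambda_j^*\to\lambda_j$. By Step 1, $\lambda_{j,\epsilon}\to\lambda_j$ for each $j$, uniformly over the samples in our event.

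\emph{Step 3: the rate.} For smooth $f$, Fubini's theorem and Lemma \ref{lem:exp} give $\int_\M f\,K\mu\,dy=\int f\,d\bar\mu+O(\epsilon)$. Since $K\mu=1+O(\epsilon)$ on $\M$,
\begin{equation}\label{eq:gram}
\int f\,d\bar\mu=\int_\M f\,dy+O\big(\epsilon\norm f_{C^2}\big).
\end{equation}
Let $\mathcal V$ be the eigenspace of $\Delta_\M$ for $\lambda_j$, and let $2g$ be the distance from $\lambda_j$ to the rest of the spectrum. By \eqref{eq:gram}, the norms of $L^2(\bar\mu)$ and $L^2(\M)$ agree on $\mathcal V$ up to a factor $1+O(\epsilon)$.

Let $\mathcal A=\frac4\epsilon\Leq_\epsilon$, and let $\mathcal P$ be its spectral projection onto $(\lambda_j-g,\lambda_j+g)$. By Step 2, the rank of $\mathcal P$ equals $\dim\mathcal V$ for small $\epsilon$. For $\varphi\in\mathcal V$, \eqref{eq:main1} gives, with norms in $L^2(\bar\mu)$,
\[
\norm{(\mathcal A-\lambda_j)\varphi}\le C\epsilon\norm\varphi,\qquad\text{and hence}\qquad\norm{\varphi-\mathcal P\varphi}\le Cg^{-1}\epsilon\norm\varphi .
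\]
Thus $\mathcal P$ maps $\mathcal V$ bijectively onto the range of $\mathcal P$. A unit eigenfunction $u$ with eigenvalue $\lambda_{j,\epsilon}$ therefore equals $\mathcal P\varphi$ for some $\varphi\in\mathcal V$ with $\norm{u-\varphi}\le C\epsilon$. Moreover,
\[
|\lambda_{j,\epsilon}-\lambda_j|=\norm{\mathcal P(\mathcal A-\lambda_j)\varphi}\le C\epsilon .
\]
Normalizing $\varphi$ in $L^2(\M)$ changes it by $O(\epsilon)$. \qed

\end{document}
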